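# A Short Proof of a Sharper Bound on the Rademacher Complexity of Margin Multi-category Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musayeva, Lauer and Guermeur showed that, when the fat-shattering dimensions of the scores grow polynomially, the Rademacher complexity of a margin classifier with $C$ categories grows at most like $\sqrt C$ times a power of $\ln C$. We give a short proof that uses only chaining and the classical Sauer-Shelah lemma for sets. It also lowers the power of $\ln C$ to $1/2$.

## 1 Introduction

How much data a margin classifier needs as the number $C$ of categories grows is governed by the Rademacher complexity of its margin functions. Guermeur [1] obtained a bound sublinear in $C$. Musayeva, Lauer and Guermeur brought it down to $\sqrt C$ up to logarithms (Theorem 1 in [2], refined in [3]). Their proof carries the entropy bound of Mendelson and Vershynin [4] over to $L_p$-norms with $p\approx\log_2C$. This requires a separation lemma, a separating tree, a count of shattered pairs and a random extraction, with constants tracked in $p$. One may instead quote the $L_\infty$ bound of Rudelson and Vershynin [5], as in [6], but it rests on the same tree construction and costs extra logarithms of the sample size.

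Here, no generalized Sauer-Shelah lemma is assumed. We apply the ordinary one twice, each time after deleting whatever falls inside the margin. Deleting points bounds the fat-shattering dimension of a maximum of $C$ classes, and deleting functions bounds the $L_2$ covering numbers.

The setting is that of [2]. Let $\mathcal Z=\mathcal X\times[\![1,C]\!]$ with $C\geqslant3$, and consider an i.i.d. sample of size $m>C$ from an arbitrary distribution on $\mathcal Z$.

**Definition 1** (Margin functions). *Let $\mathcal G=\prod_{k=1}^C\mathcal G_k$, where each $\mathcal G_k$ consists of functions from $\mathcal X$ to $[-M_{\mathcal G},M_{\mathcal G}]$. For $\gamma\in(0,1]$, put $\pi_\gamma(t)=\max(0,\min(\gamma,t))$. The class $\mathcal F_{\mathcal G,\gamma}$ consists of the functions*
$$(x,y)\mapsto\pi_\gamma\Big(\tfrac12\big(g_y(x)-\max_{k\ne y}g_k(x)\big)\Big),\qquad g\in\mathcal G .$$

Let $\mathcal F$ be a class of real-valued functions on a set $\mathcal T$, and call a pair $(t,b)\in\mathcal T\times\mathbb R$ a *test*. Given $\delta>0$ and tests $(t_i,b_i)_{i\in I}$, a function $f$ *$\delta$-cuts out* the set $S\subseteq I$ if
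$$f(t_i)\geqslant b_i+\delta\ \text{ for } i\in S,\qquad f(t_i)\leqslant b_i-\delta\ \text{ for } i\in I\setminus S .$$
The *fat-shattering dimension* $\delta\text{-dim}(\mathcal F)$ is the largest number of tests from which $\mathcal F$ $\delta$-cuts out every subset. This is the usual definition, since the points of such tests must be distinct: if $t_i=t_j$ and $b_i\leqslant b_j$, no set cut out contains $j$ without $i$.

**Hypothesis 1.** *There are $d_{\mathcal G},K_{\mathcal G}>0$ such that $\epsilon\text{-dim}(\mathcal G_k)\leqslant K_{\mathcal G}\epsilon^{-d_{\mathcal G}}$ for all $k$ and all $\epsilon\in(0,M_{\mathcal G}]$.*

The inequality then holds for all $\epsilon>0$, because the dimensions vanish for $\epsilon>M_{\mathcal G}$.

Now fix a sample $z_1,\dots,z_m$. For a class $\mathcal F$ on $\mathcal Z$ and independent uniform signs $\sigma_i$, let
$$\hat R_m(\mathcal F)=\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(z_i),\qquad \|f\|^2=\frac1m\sum_{i=1}^mf(z_i)^2 .$$
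The Rademacher complexity $R_m(\mathcal F)$ is the expectation of $\hat R_m(\mathcal F)$ over the sample. The covering number $\mathcal N(\epsilon,\mathcal F)$ is the least number of closed $\|\cdot\|$-balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$.

We use two textbook facts. The first is the Sauer-Shelah lemma [7]: a family of subsets of an $n$-set with VC dimension at most $D$ has at most $\sum_{j\leqslant D}\binom nj$ members. The sets $\delta$-cut out by $\mathcal F$ from given tests form a family of VC dimension at most $\delta\text{-dim}(\mathcal F)$. So if $\delta\text{-dim}(\mathcal F)\leqslant D$ and there are at most $n$ tests, the number of these sets is at most
$$\sum_{j\leqslant D}\binom nj\leqslant\lambda^{-D}(1+\lambda)^n\leqslant\lambda^{-D}e^{\lambda n}\qquad\text{for every }\lambda\in(0,1].\tag{1}$$
The second is Dudley's chaining bound [8], in the form also used in [1, 2]: if $\mathcal F$ takes its values in $[0,\gamma]$, then for every integer $J\geqslant1$,
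$$\hat R_m(\mathcal F)\leqslant\gamma2^{-J}+6\gamma\sum_{j=1}^J2^{-j}\sqrt{\frac{\ln\mathcal N(\gamma2^{-j},\mathcal F)}m}.\tag{2}$$

## 2 Two consequences of the Sauer-Shelah lemma

The first lemma accounts for the whole dependency on $C$.

**Lemma 1.** *Let $D\geqslant1$, and let $\mathcal F_1,\dots,\mathcal F_C$ be classes on $\mathcal T$ with $\delta\text{-dim}(\mathcal F_k)\leqslant D$. Then $\mathcal F=\{\max_kf_k: f_k\in\mathcal F_k\}$ satisfies*
$$\delta\text{-dim}(\mathcal F)\leqslant18\,CD\ln(9C).$$

*Proof.* Let $r=\lfloor2D\ln(9C)\rfloor$ and $n=9rC$. Suppose that $\mathcal F$ $\delta$-cuts out every subset from some tests $(t_i,b_i)_{1\leqslant i\leqslant n}$.

Take $S\subseteq[\![1,n]\!]$ of size $rC$, cut out by $\max_kf_k$. By the pigeonhole principle, there are an index $k$ and a set $S'\subseteq S$ of size $r$ on which $f_k(t_i)\geqslant b_i+\delta$. Outside $S$ we have $f_k(t_i)\leqslant b_i-\delta$, since this holds for the maximum. Hence $f_k$ $\delta$-cuts out $S'$ once the tests in $S''=S\setminus S'$ are deleted.

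The triple $(k,S'',S')$ determines $S$. For fixed $k$ and $S''$, (1) with $\lambda=1/(9C)$ leaves at most $(9C)^De^r$ choices for $S'$. Therefore
$$\binom n{rC}\leqslant C\binom n{rC-r}(9C)^De^r .$$
For $1\leqslant j\leqslant rC$, we have $\binom nj/\binom n{j-1}=(n-j+1)/j>8>e^2$. It follows that $e^r<C(9C)^D$. But the choice of $r$ gives $e^r>(9C)^{2D}/e>C(9C)^D$, a contradiction. Thus $\delta\text{-dim}(\mathcal F)<n\leqslant18CD\ln(9C)$. $\square$

The second lemma concerns a single class.

**Lemma 2.** *Let $\mathcal F$ be a class on $\mathcal Z$, any two members of which differ by at most $1$ at every point. Let $\epsilon\in(0,1]$ and $D\geqslant1$, and suppose that $(\epsilon/300)\text{-dim}(\mathcal F)\leqslant D$. Then*
$$\mathcal N(\epsilon,\mathcal F)\leqslant(8/\epsilon)^{10D}\,\mathcal N(2\epsilon,\mathcal F).$$

*Proof.* Put $\delta=\epsilon/300$ and $\lambda=\epsilon^2/64$. In a ball of $\mathcal F$ of radius $2\epsilon$, let $A$ be a set of $N\geqslant2$ functions at mutual distances greater than $\epsilon$. It suffices to show that $N\leqslant\lambda^{-5D}$, since a maximal separated subset of the ball is an $\epsilon$-net of it. Subtracting the center of the ball from all functions changes neither distances nor dimensions. So we may assume that $|f|\leqslant1$ and $\|f\|\leqslant2\epsilon$ for $f\in A$.

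Draw a test $(z,b)$ by taking $z$ uniformly from the sample and, independently, $b$ with density $|b|$ on $[-1,1]$. Say that the test *hits* $f$ if $|f(z)-b|<\delta$. Say that it *separates* $f$ and $f'$ if $b$ lies strictly between $f(z)$ and $f'(z)$. Under this density, the interval $(s-\delta,s+\delta)$ has mass at most $2\delta|s|+\delta^2$, and a subinterval of $[-1,1]$ of length $\ell$ has mass at least $\ell^2/4$. Averaging over $z$ gives, for distinct $f,f'\in A$,
$$\mathbb P(\text{hits }f)\leqslant2\delta\|f\|+\delta^2\leqslant\lambda,\qquad\mathbb P(\text{separates }f,f')\geqslant\tfrac14\|f-f'\|^2\geqslant16\lambda .$$

Draw $n$ independent tests, where $\frac3{16}\ln N\leqslant\lambda n\leqslant\frac14\ln N$. Such an integer $n$ exists because $\lambda<\frac1{16}\ln2$. Keep $f\in A$ if no test hits it and each other member of $A$ is separated from it by some test. Each $f$ is kept with probability at least
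$$(1-\lambda)^n-N(1-16\lambda)^n\geqslant e^{-2\lambda n}-Ne^{-16\lambda n}\geqslant N^{-1/2}-N^{-2}\geqslant\tfrac12N^{-1/2}.$$
So for some choice of tests, at least $\frac12\sqrt N$ functions are kept. Each of them $\delta$-cuts out a set, and these sets are distinct. By (1),
$$\tfrac12\sqrt N\leqslant\lambda^{-D}e^{\lambda n}\leqslant\lambda^{-D}N^{1/4}.$$
Hence $N\leqslant16\lambda^{-4D}\leqslant\lambda^{-5D}$. $\square$

For binary classes, Lemma 1 is the classical bound on $C$-fold unions [9]. The closest real-valued result is due to Attias and Kontorovich [10]. They obtain $O(CD\ln^2(CD))$ at the same scale and ask whether the logarithmic factor can be reduced to $\ln C$. Lemma 1 shows that it can for maxima of classes with a common dimension bound.

Lemma 2 is a local form of Theorem 1 in [4], so only its proof is a contribution. Separating functions by random tests goes back to Dudley and Pollard (see [11], Chapter II), and passing from local to global entropy is standard (see [12]). What we add is the density $|b|$ and the deletion of the functions that are hit.

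## 3 Dependency on the number of categories

We now bound, in turn, the dimension, the entropy and the Rademacher complexity. Handling the categories at the level of the dimension was proposed in [3] and studied in [13], and this order is followed for affine classes in [10].

**Theorem 1.** *Under Hypothesis 1, write $d=d_{\mathcal G}$. There is a constant $K$, depending only on $d$ and $K_{\mathcal G}$, such that for all $\gamma\in(0,1]$ and $m>C\geqslant3$,*
$$R_m(\mathcal F_{\mathcal G,\gamma})\leqslant K\gamma^{1-\frac d2}\sqrt{\ln\frac2\gamma}\ \sqrt{\frac{C\ln C}m}\begin{cases}1,&\text{if }0<d<2,\\[2pt] \ln^{\frac32}\left(\frac{2m}C\right),&\text{if }d=2,\\[2pt] \left(\frac mC\right)^{\frac12-\frac1d}\ln^{\frac12}\left(\frac{2m}C\right),&\text{if }d>2.\end{cases}$$

*Proof.* We write $\lesssim$ for inequality up to a factor depending only on $d$ and $K_{\mathcal G}$. We may assume that $K_{\mathcal G}\geqslant1$. Put $a=2K_{\mathcal G}^{1/d}$ and $\tilde g_k=(g_k+M_{\mathcal G})/a\geqslant0$. Let $\mathcal U$ and $\mathcal V$ be the classes of the functions
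$$u(x,y)=\max_k\mathbf 1_{\{y=k\}}\tilde g_k(x),\qquad v(x,y)=\max_k\mathbf 1_{\{y\ne k\}}\tilde g_k(x),\qquad g\in\mathcal G .$$
Then $\mathcal F_{\mathcal G,\gamma}$ is contained in $\mathcal H=\{\pi_\gamma(\frac a2(u-v)):u\in\mathcal U,\ v\in\mathcal V\}$.

*Dimension.* Consider any of the $2C$ classes under the maxima. A point where its indicator vanishes belongs to no shattered set, so its $\epsilon$-dimension is at most $(a\epsilon)\text{-dim}(\mathcal G_k)\leqslant(2\epsilon)^{-d}$. This dimension is zero for $\epsilon>1/2$, so two members of the class differ by at most $1$ at every point. That property passes to the maxima, hence to $\mathcal U$ and $\mathcal V$. By Lemma 1, both have $\epsilon$-dimension at most $18C\ln(9C)\epsilon^{-d}$ for $\epsilon\leqslant1$.

*Entropy.* Let $\epsilon\in(0,1]$. The covering numbers of $\mathcal U$ equal $1$ at scales $1$ and above. Applying Lemma 2 at each scale $2^j\epsilon<1$, $j\geqslant0$, gives
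$$\ln\mathcal N(\epsilon,\mathcal U)\leqslant180\,C\ln(9C)\ln\Big(\frac8\epsilon\Big)\sum_{j\geqslant0}\Big(\frac{300}{2^j\epsilon}\Big)^d,$$
and likewise for $\mathcal V$. The series is geometric and $\pi_\gamma$ is $1$-Lipschitz, so
$$\ln\mathcal N(\epsilon,\mathcal H)\leqslant\ln\mathcal N(\epsilon/a,\mathcal U)+\ln\mathcal N(\epsilon/a,\mathcal V)\lesssim C\ln(C)\,\epsilon^{-d}\ln(2/\epsilon).$$

*Chaining.* Insert this in (2). Since $\ln(2^{j+1}/\gamma)\leqslant2j\ln(2/\gamma)$ and $\gamma\leqslant\gamma^{1-d/2}$,
$$\hat R_m(\mathcal F_{\mathcal G,\gamma})\leqslant\hat R_m(\mathcal H)\lesssim\gamma^{1-\frac d2}\sqrt{\ln\frac2\gamma}\left(2^{-J}+\sqrt{\frac{C\ln C}m}\sum_{j=1}^J\sqrt j\,2^{j(\frac d2-1)}\right).$$
Take $J=\lceil\frac1d\log_2(m/C)\rceil$, so that $1\leqslant J\lesssim\ln(2m/C)$. Then $2^{-J}\leqslant\sqrt{C/m}\,(m/C)^{\frac12-\frac1d}$, which is within the claimed bound in all three cases. The sum is $\lesssim1$ if $d<2$, at most $J^{3/2}$ if $d=2$, and $\lesssim\sqrt J\,(m/C)^{\frac12-\frac1d}$ if $d>2$. Taking the expectation over the sample ends the proof. $\square$

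**Comparison with [2].** For $C>4$, Theorem 1 of [2] bounds $R_m(\mathcal F_{\mathcal G,\gamma})$, up to a factor independent of $C$ and $m$, by $\sqrt{C/m}$ times
$$(\ln C)^{d+\frac12},\qquad\ln^3(C)\ln^{\frac32}\Big(\frac mC\Big),\qquad m^{\frac12-\frac1d}\ln^3(C)\ln^{\frac12}\Big(\Big(\frac m{\ln C}\Big)^{\frac1d}\Big)$$
for $d<2$, $d=2$ and $d>2$ respectively. The first case follows from Theorem 1 because $\ln C>1$. The third follows because $2m/C\leqslant m/\ln C$. The second follows for $m\geqslant2C$ because then $\ln(2m/C)\leqslant2\ln(m/C)$.

There remains the range $C<m<2C$ for $d=2$. Wherever $\ln^3(C)\ln^{3/2}(m/C)$ stays bounded away from zero, the bound of [2] follows from $R_m\leqslant\gamma$. Where this quantity tends to zero, as for $m=C+1$, the printed bound is false, and $\ln(m/C)$ should be read as $\ln(2m/C)$. To see this, let $X=Y$ be uniform on $[\![1,C]\!]$ and $\mathcal G_k=\{-1,\ 2\cdot\mathbf 1_{\{k\}}-1\}$, so that Hypothesis 1 holds with $K_{\mathcal G}=M_{\mathcal G}=1$. The margin functions take the values $0$ and $\gamma$ freely on the $C$ possible examples. Counting only the examples drawn exactly once gives $R_m\geqslant\frac\gamma2(1-1/C)^{m-1}\geqslant\gamma/(2e^2)$.

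## 4 Conclusion and future work

The bound of [2] follows from a double count, a random choice of thresholds and one chaining computation common to the three regimes. The proof needs no $L_p$ entropy bound and no separating tree, and it replaces $(\ln C)^{d+1/2}$ and $\ln^3C$ by $\sqrt{\ln C}$. For $d>2$, it also replaces $\sqrt C$ by $C^{1/d}$. Lemma 1 uses a property specific to the maximum: when the maximum is low, every score is low. It would be interesting to find an equally short argument for losses that are only Lipschitz in the supremum norm of the scores.
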